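# Factor-2 guarantees for the k-th longest edge of a metric traveling salesman tour

Claude

*Autonomous unpublished manuscript*

**Abstract.** For symmetric positive costs obeying the triangle inequality, Parker and Rardin showed how to find a tour whose longest edge is at most twice the least possible. We extend this guarantee to the shorter edges. A deterministic polynomial-time algorithm finds one tour whose $(44k-43)$-th longest edge costs at most twice the $k$-th longest edge of any tour, for all $k$ at once. The case $k=1$ is their theorem. Some shift in position is unavoidable: the multiplier 44 cannot be lowered below 2. If $k$ is specified in advance, we obtain the factor 2 with no shift. In both results the factor 2 is best possible unless P = NP.

*Keywords:* bottleneck traveling salesman, approximation algorithm, order statistics, square of a graph

## 1. Introduction

Let $G$ be a complete undirected graph on a set $V$ of $n\ge3$ vertices, with a positive cost on each edge. A *tour* is a hamiltonian cycle of $G$. Write $\Omega_k(H)$ for the $k$-th largest edge cost in a tour $H$, with $\Omega_k(H)=0$ for $k>n$, and put

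$$\Omega_k^*=\min\{\Omega_k(H): H\text{ is a tour}\}.$$

Finding $\Omega_1^*$ is the Bottleneck Traveling Salesman Problem. For larger $k$ we have the $k$-max objective of Gorski and Ruzika [8], which disregards the $k-1$ worst edges. The whole sequence $\Omega_1,\Omega_2,\dots$ is the object of lexicographic bottleneck optimization [4].

Under the triangle inequality, Parker and Rardin [11] find a tour with $\Omega_1(H)\le2\Omega_1^*$ in polynomial time, and show that a smaller factor would imply P = NP; see also Hochbaum and Shmoys [9]. They use Fleischner's theorem [6] that biconnected graphs have hamiltonian squares, for which a linear-time algorithm is now available [1]. The guarantee gives no control at smaller scales. If one city is very remote, their procedure may visit the others in any order.

Earlier methods that control the shorter edges either need a larger factor or bound only a sum. Sekanina's construction [13], applied to a minimum spanning tree as in Andreae and Bandelt [2], traverses each tree edge twice and shortcuts at most three edges at a time. It follows readily that $\Omega_{2k-1}(H)\le3\Omega_k^*$ for all $k$. The algorithms of Bender and Chekuri [3] and Mömke [10] for the relaxed triangle inequality can bound the sum of the $p$-th powers of the costs, for one given $p$. We have found no earlier algorithm that attains the factor 2 at all scales, even with a constant-factor shift in position.

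Our main result, Theorem 2, is such an algorithm. Under the triangle inequality its tour satisfies

$$\Omega_{44k-43}(H)\le 2\,\Omega_k^*\qquad\text{for every }k\ge1 .$$

We also show that the multiplier 44 cannot be replaced by a number below 2, that no shift is needed for a single given $k$, and that the factor 2 is optimal unless P = NP. The best multiplier, between 2 and 44, is left open.

## 2. Comparison at equal positions

One might ask for a tour with $\Omega_k(H)=O(\Omega_k^*)$ for all $k$. This can fail for points on a line, regardless of running time.

**Theorem 1.** *For all integers $\alpha\ge1$ and $k\ge3$ there is a finite set of points on the line such that every tour with $\Omega_1(H)\le\alpha\Omega_1^*$ has $\Omega_{2k-4}(H)>\alpha\Omega_k^*$.*

**Proof.** Take $k-1$ intervals of length $3\alpha$, separated by gaps of length 1. Fill each interval, including its ends, with points at spacing $\varepsilon=1/(2\alpha)$. Going out through alternate points and returning through the others shows that $\Omega_1^*\le2$. The left-to-right tour has only $k-1$ edges longer than $\varepsilon$, so $\Omega_k^*\le\varepsilon$.

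If $\Omega_1(H)\le2\alpha$, no edge of $H$ crosses two gaps. Each of the $k-2$ gaps is crossed at least twice, so $\Omega_{2k-4}(H)\ge1>\alpha\varepsilon$. □

## 3. An algorithm

This section does not use the triangle inequality. For $t\ge0$, let $G_t$ be the spanning subgraph of edges costing at most $t$. The other edges are *$t$-heavy*. Let $m(t)$ be the least number of $t$-heavy edges in a tour. Thus $\Omega_k^*\le t$ exactly when $m(t)\le k-1$.

We seek a closed walk with $O(m(t))$ heavy edges for every $t$, which becomes a tour by shortcutting at most two edges at a time. We cannot insist that its edges form a biconnected graph. For $n$ points at unit spacing on a line, $m(1)=1$ and $m(2)=0$, yet every biconnected spanning subgraph of $G_2$ has $n-2$ edges of cost 2.

### 3.1. A lower bound at every threshold

Call $K\subset V$ *$t$-thin* if $1\le|K|\le n-2$ and at most one vertex outside $K$ is adjacent to $K$ in $G_t$. The family of thin sets shrinks as $t$ grows.

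Start with $M=V$ and take the distinct edge costs $t$ in increasing order. At each $t$, delete vertices from $M$ until it is an inclusion-minimal set meeting every $t$-thin set. The *level* of a vertex is the value of $t$ at which it is deleted. Let $M_t$ be the set of vertices of level greater than $t$. For every $t\ge0$, it is a minimal set meeting all $t$-thin sets.

The next lemma uses the end-block count familiar from biconnectivity augmentation [5].

**Lemma 1.** *The levels can be computed in polynomial time. If $G_t$ has $i_t$ isolated vertices, then $|M_t|+i_t\le2m(t)$.*

**Proof.** If $G_t$ is biconnected, it has no thin sets and $M_t=\emptyset$. Otherwise give quotas to the following pairwise disjoint sets:

- an isolated vertex has quota 1;
- a component that is a single block with at least two vertices has quota 2;
- in a component with several blocks, the set of non-cut vertices of each end block has quota 1.

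We claim that a set meets all thin sets exactly when it contains at least the quota from each listed set. The condition is necessary because sets of the first and third kinds are thin, as is a set of the second kind with any one vertex removed.

For sufficiency, note that a thin set contains either a component $\Gamma$ of $G_t$ or a component of $\Gamma-v$ for some $v\in\Gamma$. Every $\Gamma$ contains a listed set. If $v$ is a cut vertex, so does each component of $\Gamma-v$. If $v$ is not a cut vertex, the component is all of $\Gamma-v$, and the quotas in $\Gamma$ total at least 2.

The claim gives a polynomial-time test for deletions. It also shows that $M_t$ has minimum cardinality among the sets meeting all thin sets.

Take a tour with $m(t)$ heavy edges, and let $D$ be the set of their ends. For each thin set $K$, the tour has two edges leaving $K$ with distinct outer ends. One of them is heavy, so $D$ meets $K$. Hence $|M_t|\le|D|$. Each isolated vertex lies on two heavy tour edges, so $|D|+i_t\le2m(t)$. □

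### 3.2. Hamiltonian cycles in the squares of ear systems

An *ear system* is built by enlarging a vertex set $S$, initially a single root $r$, until it contains all vertices. Each step adds an *ear*, which is a path $x_0x_1\dots x_{j+1}$ with $j\ge1$, with ends in $S$ and interior vertices outside $S$. The ends may coincide if $j\ge2$. One interior vertex $y$ is named the *pivot* of the ear.

The step may also add a *tail*, which is a path starting at an interior vertex $z\ne y$ and otherwise using vertices outside $S$ and the ear. We impose one rule:

> The first vertex $x_0$ of an ear is never a pivot. If the ear has a tail, neither is its last vertex $x_{j+1}$.

We show that the graph formed by an ear system has a hamiltonian square. Correcting parities along ears in reverse order, and assigning at most two edges to each vertex, are ideas from Georgakopoulos [7] and Alstrup et al. [1]. Pivots take the place of the special vertices in those proofs and in that of Říha [12], but later ears may end at them. The first lemma is a version of Fleischner's argument for an eulerian subgraph together with a forest of paths [6].

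**Lemma 2.** *Let $F$ be a connected loopless multigraph with even degrees, whose edges are single or double. Suppose each edge is assigned to one of its ends so that*

1. *the two copies of a double edge go to different ends;*
2. *no vertex receives more than two edges;*
3. *a vertex receiving two single edges has degree 2.*

*In polynomial time one can find a spanning closed walk using each edge copy at most once, and select one visit to each vertex, so that every edge of the walk is next to the selected visit of the vertex that received it.*

**Proof.** Delete double edges, both copies together, as long as the graph stays connected. The remaining double edges join the components of the single edges in a tree pattern.

Take an Euler tour of each such component, possibly a single vertex. At each vertex select a visit next to all the single edges it received. This is possible by condition 3.

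Now insert the double edges one at a time. When $uv$ is inserted, $u$ and $v$ lie on different closed walks, and each has received at most one edge of its walk. Start each walk at the selected visit of $u$ or $v$, respectively, and direct it so that the received edge, if any, comes last. Concatenate the walk of $u$, the copy of $uv$ assigned to $u$, the walk of $v$, and the other copy. Select the visits of $u$ and $v$ at the ends of their former walks. The required property is preserved. □

**Lemma 3.** *Given an ear system, one can find in polynomial time a spanning closed walk $W$ on its edges, and one selected visit to each vertex, such that*

- *each edge is used at most twice, and the first and last edges of each ear at most once;*
- *consecutive selected visits are at most two edges apart.*

**Proof.** Treat the ears in reverse order. We give multiplicities to the edges so that all vertices added with the current ear and tail have even degree. Double edges are always assigned as in condition 1 of Lemma 2.

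Work along the tail, if any, from its far end to $z$. Give each edge multiplicity 1 or 2 so that its end farther from $z$ has even degree, and assign each single edge to that end. Each tail vertex other than $z$ receives at most two edges, at most one of them single. The vertex $z$ receives nothing or one copy of a double edge.

On the ear there are two complementary choices of multiplicities in $\{1,2\}$ that make all interior degrees even. We pick one of them and a *centre*, which is either $y$ or an edge of multiplicity 2. Each single edge is assigned to its end nearer the centre. An interior vertex other than the centre then receives at most two ear edges, at most one of them single. Some double edges will be deleted, which does not affect parity. If there is a tail, we arrange that $z$ receives at most one ear edge.

*Case 1: the first and last edges have equal multiplicity.* Make both single. If all ear edges are single, take $y$ as centre. Otherwise take a double edge as centre. If there is a tail and $z$ lies on a double ear edge, choose that edge as centre and delete both its copies. In every event $z$ receives at most one ear edge.

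*Case 2: the first and last edges have different multiplicities.* The one of multiplicity 2 is the centre and is deleted. If there is no tail, make the first edge single.

Suppose there is a tail. If the two ear edges at $z$ have equal multiplicity, make them single. Otherwise assume that $y$ precedes $z$, since the rule for an ear with a tail is symmetric, and make the first edge single. If the edge following $z$ is single, $z$ receives only one ear edge.

If instead the edge preceding $z$ is single, go back from $z$ to the first vertex $x$ that either equals $y$ or is preceded by a double edge. Reassign the single edges between $x$ and $z$ to their earlier ends. Now $z$ receives at most one ear edge, and $x$ receives two, which are both single only if $x=y$.

In all cases $x_0$ and $x_{j+1}$ receive nothing from this ear. At the end all degrees are even, including that of $r$. Conditions 1 and 2 of Lemma 2 hold, and only pivots can receive two single edges.

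Let $y$ be such a pivot. Its remaining edges are last edges of later ears without tails. They are single, even in number, and assigned to their other ends. If there are any, move them to a new copy of $y$. Condition 3 now holds.

The resulting graph is connected, by induction over the ears in their original order. The interior of an ear without a tail is connected to $x_0$. Every vertex added by an ear with a tail is connected to $x_0$ or $x_{j+1}$. None of these attachment vertices is a pivot. Finally, each new copy is adjacent to the interior of an ear.

Apply Lemma 2. The new copies received no edges, so we may unselect their visits and identify them with their originals. Every edge of the walk is still next to a selected visit. Thus no two consecutive visits are unselected. □

### 3.3. Growing an ear

While building the ear system, we give each vertex $v\notin S$ a *parent* $p(v)$. No parent is a pivot, and the *climb* $v,p(v),p(p(v)),\dots$ reaches $S$. The edges $vp(v)$ are *links*.

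Children and descendants are defined by $p$, so they lie outside $S$. A vertex outside $S$ counts as its own descendant. A *tree* is the set of descendants of a vertex whose parent is in $S$, and that vertex is its *top*. When vertices enter $S$, the others keep their parents unless we say otherwise.

The next procedure looks for a possible pivot without using many heavy edges. Its input is a set $K\subseteq V\setminus S$ with $|K|\ge2$, and a vertex $u\in K$ such that every other vertex of $K$ has its parent in $K$.

**Procedure PROBE** $(K,u)$

*Step 0: Initialization.* Regard all vertices outside $K$ as one vertex $\omega$. Put $R=\{u\}$, and let the graph $J$ consist of an auxiliary edge $u\omega$. Throughout, $a(x)$ denotes the first vertex of $R$ on the climb from $x\in K$, and $a(x)=\omega$ for $x\notin K$.

*Step 1: Growth.* An edge $xx'$ is *eligible* if $x\in K\setminus R$ and $a(x)\ne a(x')$. Choose a cheapest eligible edge. Add it to $J$, together with the climbs from its ends in $K$ up to $R$. Add the vertices of those climbs to $R$.

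*Step 2: Stopping.* Look for $y\in R\setminus\{u\}$ that has no child in $K$, or has exactly one child in $K$, this child lying in $R$. If there is no such $y$, repeat Step 1.

*Step 3: Output.* Find a cycle of $J$ through the auxiliary edge and the link joining $y$ to its child, or to its parent if it has no child. Delete the auxiliary edge. Return $y$ and the resulting path $Q$ of $G$, which starts at $u$ and lies in $K$ except for its last vertex.

The edges of $Q$ chosen as eligible edges in Step 1 are called *new*. Its other edges are links.

**Lemma 4.** *Suppose all levels in $K$ are at most $\sigma$. Then PROBE runs in polynomial time and all new edges cost at most $\sigma$.*

*Moreover, let $t\ge0$ and $u\in Z\subseteq K$. Let $\psi$ be $|Z\cap M_t|$ plus the number of components of the link forest on $K\setminus Z$ that meet $M_t$. Then at most $2\psi$ new edges are $t$-heavy and have no end in $K\setminus Z$.*

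**Proof.** For $v\in R$ put $D_v=\{x\in K\setminus R:a(x)=v\}$. Every edge from $D_v$ to a vertex outside $D_v\cup\{v\}$ is eligible. Also $|D_v|\le n-2$, because $D_v$ contains neither $r$ nor $u$.

The procedure stops at the latest when $R=K$. Before that, some $D_v$ is nonempty. It misses $M_\sigma$, so it is not $\sigma$-thin, and an eligible edge of cost at most $\sigma$ exists.

The first iteration makes $J$ a cycle. Each later one adds a path between two distinct vertices of $J$. Thus $J$ is biconnected, and the cycle in Step 3 exists and can be found by a disjoint-paths computation.

For the last assertion, suppose some chosen edge is $t$-heavy. Fix $R$ as it was just before the last such edge was chosen. All eligible edges were then heavy, so every nonempty $D_v$ is $t$-thin and meets $M_t$.

Let $U=Z\cap R$. Each earlier chosen edge has an end that entered $R$ in its iteration. These ends are distinct and differ from $u$. Hence the number of edges to be counted is at most $(|U|-1)+1=|U|$.

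The *branches* at $v\in R$ are $D_v$, if nonempty, and the descendant sets in $K$ of the children of $v$ that lie in $R$. Since the procedure had not stopped:

- a vertex of $R$ with no child in $R$ has exactly one branch, $D_v$;
- any other vertex of $R$ has at least two branches, except that $u$ may have only one.

In particular, every branch contains a nonempty set $D_{v'}$ and so meets $M_t$.

Let $\beta$ vertices of $U$ have no child in $R$. There are at least $2|U|-\beta-1$ branches at vertices of $U$. Call such a branch *free* if it misses $U$. A branch at $v$ that is not free contains a vertex of $U$ whose nearest proper ancestor in $U$ is $v$. So at most $|U|-1$ branches are not free, and at least $|U|-\beta$ are free. The branches at the $\beta$ vertices just mentioned are also free. Therefore at least $|U|/2$ branches are free.

The free branches are disjoint, and each is a union of components of the link forest on $K\setminus U$. Each therefore contains a vertex of $Z\cap M_t$, or a whole component of $K\setminus Z$ meeting $M_t$. Thus $\psi\ge|U|/2$. □

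We turn $Q$ into an ear with the help of a *guide* $P$ through $u$. An *open* guide is the single link $p(u)u$, where $u$ is the top of a tree. A *closed* guide starts in $S$, descends along links through $u\notin S$, and ends with one edge to a different vertex of $S$.

**Procedure EXTEND** $(P,u)$

Let $K$ consist of the vertices outside $S$ whose climb first meets $P$ at $u$.

*Case $|K|\ge2$.* Obtain $Q$ and $y$ from PROBE$(K,u)$. Prolong $Q$ by climbing from its last vertex until a vertex $b$ of $S\cup P$ is reached; this climb may be trivial. If $b\in S$, let $E$ be $P$ as far as $u$, followed by the prolonged path. Otherwise obtain $E$ from $P$ by substituting the prolonged path for the segment between $u$ and $b$.

*Case $K=\{u\}$.* Put $y=u$. If $P$ is closed, put $E=P$. If $P$ is open, prolong it by a cheapest edge from $u$ to a vertex other than $p(u)$, and then climb to $S$. That edge is also called *new*.

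A climb that starts outside $K$ cannot enter $K$ before meeting $S\cup P$. Hence $E$ is an ear through $u$ and $y$, and it starts where $P$ does. It has the following properties.

- **(E1)** The vertex $y$ has at most one child, and any child is next to $y$ on $E$.
- **(E2)** If all levels in $K$ are at most $\sigma$, the new edges cost at most $\sigma$.
- **(E3)** The last vertex of $E$ is the last vertex of the closed guide $P$, or a parent, or the end of a new edge from $K$.

For (E1), note that all children of a vertex in $K\setminus\{u\}$ lie in $K$. For (E2) with $K=\{u\}$, note that $\{u\}$ is not $\sigma$-thin.

### 3.4. The algorithm

Each round brings a remaining vertex $w$ of greatest level into $S$, using at most two ears. A tail can reach $w$ along links alone, but its ear must not end at a pivot. The first ear of the round serves to separate $w$ from the pivots.

**Algorithm KT** (*complete graph with positive costs*)

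*Step 0: Initialization.* Compute the levels. Choose a root $r$, put $S=\{r\}$, and take the parents from a minimum spanning tree rooted at $r$.

*Step 1: New round.* If $S=V$, go to Step 5. Choose $w\notin S$ of greatest level $\sigma$, and call an edge *short* if it costs at most $\sigma$. The *spine* is the part of the climb from $w$ outside $S$, and *lower* means nearer to $w$. If no short edge joins the tree of $w$ to a pivot, go to Step 4.

*Step 2: First ear.* Choose a short edge $h$ from a vertex $q$ of this tree to a pivot, so that the first spine vertex $u$ on the climb from $q$ is as low as possible. Let $P$ descend from $S$ to $q$ and end with $h$. Obtain $E$ and $y$ from EXTEND$(P,u)$. If $w$ lies on $E$, add $E$ with pivot $y$ and go to Step 1.

*Step 3: Separation from the new pivot.* Before adding $E$, call a vertex *exposed* if it lies on $E$ or is joined to $y$ by a short edge or a link. Let $z$ be the lowest spine vertex on $E$. Let $v$ be the lowest spine vertex with an exposed descendant. Apply the first of these cases that holds.

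(a) *$v=z$.* Add $E$ with pivot $y$.

(b) *Some descendant $q'$ of $v$, whose climb to $v$ avoids $E$, is joined to $y$ by a short edge or link $g$.* Replace the segment of $E$ between $z$ and $y$ by the descent from $z$ to $q'$ followed by $g$. Add the resulting ear with pivot $y$.

If this leaves a child $x$ of $y$ outside $S$, *rehang* its tree $X$ as follows. Follow the discarded segment from $x$ toward $z$, and let $f=x'x''$ be the first edge leaving $X$. Reverse the links on the climb from $x'$ to $x$, and set $p(x')=x''$.

(c) *Otherwise.* Descend from $z$ through $v$ toward an exposed descendant of $v$, stopping at the first vertex of $E$ after $z$. Call this path $P'$. Add $E$ with pivot $y$.

*Step 4: Ear with a tail.* If $w\in S$, go to Step 1. If case (c) occurred in this round, apply EXTEND$(P',v)$. Otherwise apply EXTEND to the open guide at the top of the current tree of $w$. Add the resulting ear with its pivot. If the ear misses $w$, give it as a tail the descent from its lowest spine vertex to $w$. Go to Step 1.

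*Step 5: Tour.* Apply Lemma 3 to obtain a walk $W$. Output the tour $H_{KT}$ that lists the vertices in the order of their selected visits.

**Lemma 5.** *Algorithm KT builds an ear system and stops in polynomial time.*

**Proof.** In every call of EXTEND the set $K$ contains $w$. For Step 2 this follows from the definition of $u$. For $P'$ it follows from the choice of $v$. In particular, Step 3 is reached only if PROBE was used in Step 2.

Consider Step 3. The vertex $z$ is at or below $u$, and $v$ is at or below $z$. The spine child of $z$ is not on $E$, so $z\ne y$ by (E1). The choice of $h$ gives:

$$\text{No descendant of a spine vertex below }u\text{ has a short edge to an earlier pivot.}\tag{1}$$

In case (b), both $z$ and $y$ lie on the part of $Q$ inside $K$. Hence the discarded segment is a subpath of $Q$, and $u$ stays on the ear. The interior of the replacement path avoids $E$, so the result is an ear with the same ends.

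If rehanging is needed, the child $x$ is the neighbor of $y$ on the discarded segment, by (E1). The vertex $x''$ is either $z$ or a vertex of a tree other than $X$. So after rehanging, all climbs reach $S$ and no parent is a pivot. For every other addition of an ear, these two properties follow from (E1).

Next we check that the set $K$ used in Step 4 has no short edge to a pivot. This is immediate if Steps 2 and 3 were skipped.

After (a) or (b), suppose $w\notin S$. Its tree then consists of the former descendants of the spine child of $v$. None of them is exposed. Rehanging does not affect this tree, since $x$ and $x''$ are exposed. The tree has no short edge to $y$, and by (1) it has none to an earlier pivot.

In case (c), the descent from $v$ to an exposed vertex must meet $E$, or (b) would apply. The first vertex of $E$ that it meets is not $y$, or (b) would apply with $q'=p(y)$. Thus, once $E$ is added, $P'$ is a closed guide with neither end a pivot. The vertices of $K$ climb to $v$ without meeting $E$. They have no short edge to $y$ because (b) fails, and none to an earlier pivot by (1).

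By (E2) and (E3), the ear of Step 4 does not end at a pivot. By (E1), its tail does not start at its own pivot. Every ear starts at a parent, which is not a pivot. So the rule for ear systems is obeyed.

Each round adds $w$ to $S$, so there are fewer than $n$ rounds, each taking polynomial time. □

## 4. Performance bounds under the triangle inequality

We first count the heavy edges of the walk. This count is valid for arbitrary positive costs.

**Lemma 6.** *Let $t\ge0$, and let $G_t$ have $\gamma_t$ components. The number of $t$-heavy edges of $W$, counted with multiplicity, is at most*

$$21|M_t|+2(\gamma_t-1)\le44\,m(t).$$

**Proof.** The minimum spanning tree has $\gamma_t-1\le m(t)$ heavy edges, and $W$ uses each at most twice.

Every other edge of the ear system is introduced in some round, in one of four roles: as $h$, as $g$, as $f$, or as a new edge of EXTEND that remains on the ear actually added. Each such edge is short in that round or is already a link. So only rounds with $\sigma>t$ can introduce heavy edges.

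Put $\mu=|M_t|$. The rounds with $\sigma>t$ come first. Each moves a vertex of $M_t$ into $S$, so there are at most $\mu$ of them. During these rounds consider

$$\Psi=|S\cap M_t|+(\text{number of trees meeting }M_t).$$

Always $0\le\Psi\le\mu$. Moving vertices into $S$ never reduces the contribution made by the vertices of any one tree. Rehanging merges at most two trees, so it reduces $\Psi$ by at most 1.

Let $\Delta$ be the increase in $\Psi$ when an ear, with its tail if any, is added, before any rehanging. There is at most one rehanging per round. Hence the values of $\Delta$ over these rounds sum to at most $2\mu$.

We claim that the ear retains at most $2\Delta+2$ heavy new edges. This is clear if $|K|=1$. Otherwise let $Z$ be the set of vertices of $K$ that enter $S$. It contains the starting vertex of the probe, and the retained edges have no end in $K\setminus Z$. Lemma 4 bounds their number by $2\psi$.

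Before the addition, the tree containing $K$ contributed 1 to $\Psi$, since it contained $w\in M_t$. Afterward its vertices contribute at least $\psi$, because distinct components of $K\setminus Z$ have distinct tops. Thus $\Delta\ge\psi-1$, which proves the claim.

At most $2\mu$ ears are added in these rounds. They therefore retain at most $2(2\mu)+2(2\mu)=8\mu$ heavy new edges. The edges $g$ and $f$ number at most $2\mu$. Each of these edges is used at most twice. An edge $h$ that is retained is the last edge of its ear and is used at most once. The total is at most $21\mu$, and $\mu\le2m(t)$ by Lemma 1. □

**Theorem 2.** *Let $G$ be a complete undirected graph with positive costs satisfying the triangle inequality. Algorithm KT finds, in deterministic polynomial time, a tour $H_{KT}$ such that*

$$\Omega_{44k-43}(H_{KT})\le2\,\Omega_k^*\qquad\text{for every }k\ge1 .$$

**Proof.** Put $t=\Omega_k^*$, so that $m(t)\le k-1$. The selected visits cut $W$ into pieces of one or two edges, one piece for each tour edge. By Lemma 6, at most $44(k-1)$ pieces contain a $t$-heavy edge. By the triangle inequality, every other tour edge costs at most $2t$. □

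Theorem 1 shows that the shift in position cannot be avoided when one tour must serve every $k$. For a single $k$ it can.

**Theorem 3.** *Under the hypotheses of Theorem 2, given $k$, one can find in polynomial time a tour $H$ with $\Omega_k(H)\le2\Omega_k^*$.*

**Proof.** We may assume $k\le n$. It is enough to construct, for each edge cost $t$, a tour with at most $m(t)$ edges costing more than $2t$, and to return the one with least $\Omega_k$. If $G_t$ is biconnected, $H_{KT}$ will do, by the first bound in Lemma 6.

Otherwise, let $\Gamma$ be a component of $G_t$ with at least two vertices. Add a new root $r$ adjacent to $\Gamma\cap M_t$. The quotas in Lemma 1 show that every component of $\Gamma-v$ meets $M_t$, for each $v\in\Gamma$. So the enlarged graph is biconnected.

Build an ear system in it as follows, taking the parents from any spanning tree. Choose a tree $A$ with top $u$, and a childless vertex $y\in A$. Contract everything outside $A$ to one vertex, keeping parallel edges. The result has no cut vertex or bridge, so it has a cycle through $y$ and the link $p(u)u$. Undo the contraction and prolong the far end by a climb to $S$. This gives an ear starting at $p(u)$, which we add with pivot $y$. Repeat until all vertices are in $S$.

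Edges at $r$ occur only as first or last edges of ears. Hence the walk of Lemma 3 visits $r$ at most $|\Gamma\cap M_t|/2$ times. Cut it at those visits and keep the selected visits in each piece. This partitions $\Gamma$ into at most $|\Gamma\cap M_t|/2$ paths whose edges cost at most $2t$.

With the isolated vertices included, the total number of paths is at most

$$i_t+\tfrac12(|M_t|-i_t)\le m(t),$$

by Lemma 1. Join the paths into a tour in any order. □

For $k=1$, the factor 2 is optimal unless P = NP [11]. Applying the same reduction to many copies of a graph shows that it stays optimal even when a large number of edges are disregarded.

**Theorem 4.** *Fix $\alpha<2$ and $0<\varepsilon<1$. Unless P = NP, no polynomial-time algorithm always finds a tour with $\Omega_{\lceil n^{1-\varepsilon}\rceil}(H)\le\alpha\Omega_1^*$, even when all costs are 1 or 2.*

**Proof.** It is NP-complete to decide whether a graph on $q$ vertices has a hamiltonian path between two given vertices $s$ and $s'$. Arrange $j=\lceil(4q)^{1/\varepsilon}\rceil$ copies of the graph in a ring, joining $s'$ in each copy to $s$ in the next. Give all these edges cost 1 and all other pairs cost 2. The triangle inequality holds, $n=jq$, and $k=\lceil n^{1-\varepsilon}\rceil\le j/2$.

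If the path exists, then $\Omega_1^*=1$, and the algorithm must return a tour with $\Omega_k(H)<2$. If it does not, every tour has an edge of cost 2 meeting each copy. There are then at least $j/2$ such edges, so $\Omega_k(H)=2$. The algorithm would therefore decide whether the path exists. □

## References

[1] S. Alstrup, A. Georgakopoulos, E. Rotenberg and C. Thomassen, "A Hamiltonian cycle in the square of a 2-connected graph in linear time", *Proc. 29th ACM-SIAM Symposium on Discrete Algorithms*, 1645–1649 (2018).

[2] T. Andreae and H.-J. Bandelt, "Performance guarantees for approximation algorithms depending on parametrized triangle inequalities", *SIAM J. Discrete Math.* **8**, 1–16 (1995).

[3] M.A. Bender and C. Chekuri, "Performance guarantees for the TSP with a parameterized triangle inequality", *Inform. Process. Lett.* **73**, 17–21 (2000).

[4] R.E. Burkard and F. Rendl, "Lexicographic bottleneck problems", *Oper. Res. Lett.* **10**, 303–308 (1991).

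[5] K.P. Eswaran and R.E. Tarjan, "Augmentation problems", *SIAM J. Comput.* **5**, 653–665 (1976).

[6] H. Fleischner, "On spanning subgraphs of a connected bridgeless graph and their application to DT-graphs" and "The square of every two-connected graph is Hamiltonian", *J. Comb. Theory (B)* **16**, 17–28 and 29–34 (1974).

[7] A. Georgakopoulos, "A short proof of Fleischner's theorem", *Discrete Math.* **309**, 6632–6634 (2009).

[8] J. Gorski and S. Ruzika, "On k-max-optimization", *Oper. Res. Lett.* **37**, 23–26 (2009).

[9] D.S. Hochbaum and D.B. Shmoys, "A unified approach to approximation algorithms for bottleneck problems", *J. Assoc. Comput. Mach.* **33**, 533–550 (1986).

[10] T. Mömke, "An improved approximation algorithm for the traveling salesman problem with relaxed triangle inequality", *Inform. Process. Lett.* **115**, 866–871 (2015).

[11] R.G. Parker and R.L. Rardin, "Guaranteed performance heuristics for the bottleneck traveling salesman problem", *Oper. Res. Lett.* **2**, 269–272 (1984).

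[12] S. Říha, "A new proof of the theorem by Fleischner", *J. Comb. Theory (B)* **52**, 117–123 (1991).

[13] M. Sekanina, "On an ordering of the set of vertices of a connected graph", *Publ. Fac. Sci. Univ. Brno* **412**, 137–142 (1960).
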